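# Learning to Coordinate in a Cognitive Radio Network When Jammers Impersonate Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secondary users (SUs) in an infrastructure-less cognitive radio network have no identities, no shared secret and no knowledge of their own number. A failed transmission does not tell them who caused it. Jammers can therefore join any coordination protocol as SUs, learn its secrets, and attack with their remaining radios. We study whether such impersonation costs throughput. Against polynomial-time jammers it does not. Assuming one-way functions, one algorithm has regret $T^{2/3+\eta}$, for any $\eta>0$, against the best channels in hindsight. The jammers may adapt to the past, outnumber the SUs and block all but one channel in every slot. The SUs thus attain the max-min throughput of a fully informed central controller. Against jammers with unlimited computation that can tell transmitters apart, impersonation does cost throughput: anonymous SUs lose linearly in $T$ in networks where ranked SUs lose nothing. We show, with no computational assumption, that this loss is less than a factor of two.

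## 1 Introduction

Dynamic spectrum access lets SUs use licensed channels while the primary users (PUs) are away. Without infrastructure, the SUs must divide the channels among themselves using only the outcomes of their own transmissions. Sawant, Kumar, Hanawal and Darak [1] asked how well $N$ SUs can do this when $J$ further terminals are malicious. In their hardest setting the jammers are coordinated, their collisions look like ordinary ones, and $N$ and $J$ are unknown. Their algorithms estimate $N$ and $J$ and then hop sequentially over a suitable set of channels.

That analysis assumes a particular random attack, and in general the estimation step is impossible. If the jammers run the SU program, the network is indistinguishable from one with $N+J$ SUs and no jammers. A secret hopping pattern does not help by itself, because a jammer that passes for an SU receives the secret. Expelling suspects is also dangerous, because they may be honest.

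We show that the SUs need neither to count nor to identify the jammers. Our contributions are as follows.

- **Efficient jammers (Theorem 1).** The algorithm CIJ (Coordination under Impersonating Jammers) has regret $T^{2/3+\eta}$ against every efficient attack on $J<K$ of the $K$ channels. It needs no ranks, no shared key and no honest majority. It also allows Markovian PU traffic, which [1] left open.
- **A strict price of anonymity (Theorem 2).** Against unrestricted jammers, anonymous SUs can have strictly lower max-min throughput than ranked SUs, even when $J<N$ and all parameters are known.
- **A bound on that price (Theorem 3).** The algorithm CAJ (Coordination under Arbitrary Jammers) secures a fraction $N/(2N-1)$ of the optimum against all jammers, unconditionally.

The main idea is to hedge over all hypotheses about who is honest. Suspects receive channels of their own and must occupy them. An honest suspect then earns throughput, while a dishonest one ties up a jamming radio. Lemma 1 shows that these two effects can always be balanced exactly, with only one group of names sharing a secret at a time.

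Section 2 gives the model and Section 3 the common subroutines. Sections 4 and 5 treat efficient and unrestricted jammers, and Section 6 concludes.

**Related Work:** Mahesh et al. [2] showed that polylogarithmically many adversarial collisions force linear regret on the algorithms of [1]. Their remedy for non-distinguishable collisions assumes that the SUs know $N$ and hold distinct ranks. Its regret, like that of [3], grows linearly with the number of attacked slots. These bounds are better than ours for rare attacks and vacuous for persistent ones.

For adversarial rewards fixed in advance, regret $\tilde O(T^{2/3})$ is due to [4]. Regret $\tilde O(\sqrt T)$ is due to [5] for two players and to [6] for any number of labeled players without collision information. An adversary that fixes rewards in advance cannot take part in a protocol. An unlimited adaptive adversary forces linear regret even on two labeled players [5]. We know of no earlier sublinear regret bound for anonymous SUs under persistent adaptive jamming.

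Fake identities are known as a Sybil attack [7]. Gilbert, Newport and Zheng [8] bound their number by testing radio resources, and Dolev et al. [9] establish keys under jamming. Both works use radios that exchange packets, and neither addresses throughput.

We borrow several tools:

- Broadcast follows Dolev and Strong [10], with graded key lists as in [11], [12].
- Pads come from the anonymity trick of Alpern and Schneider [13].
- Correlating a team through a pseudorandom seed appears in [14].
- Hedging over a hidden state goes back to approachability [15], and our weight update is that of [16].
- Section 5 uses a common coin in the spirit of Rabin [17].

## 2 Network Model

There are $K$ channels, $N\le K$ SUs, and synchronized slots $t=1,\dots,T$. Let $X_k(t)=1$ if no PU occupies channel $k$ in slot $t$. The PU process is not influenced by SUs or jammers. Given its past, each channel is vacant with probability at least some unknown $\theta>0$. We call the traffic *i.i.d.* if the $X_k(t)$ are independent with means $\mu_k\in(0,1)$, as in [1].

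In each slot the jammers, acting jointly, first choose a set $S_t$ of at most $J<K$ channels. Each SU picks a channel and senses its PU state without error. If the channel is vacant, the SU may transmit or stay silent. The option of silence is our one addition to the SU model of [1]. A transmission succeeds if the channel is outside $S_t$ and no other SU transmits on it. The transmitter learns only whether it succeeded. All SUs run the same program, on inputs $K$ and $T$, with independent private coins.

The jammers know this program and choose $S_t$ from their observations of earlier slots. We distinguish the following kinds.

- *Identity-blind* jammers see the PU states and the number of SUs transmitting on every channel. This includes the jammers of [1].
- *Identity-aware* jammers also see which SU made each transmission.
- *Efficient* jammers are randomized circuits of size polynomial in $T$.
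- *Unrestricted* jammers are identity-aware and have no computational limit.

Let $F_k(t)=X_k(t)\mathbf 1\{k\notin S_t\}$, and let $W$ be the total number of successful SU transmissions. The regret is $\mathrm{OPT}-W$, where
$$\mathrm{OPT}=\max_{B\subseteq[K],\,|B|=N}\ \sum_{t=1}^T\sum_{k\in B}F_k(t).$$

For i.i.d. traffic define
$$V=\min_{z\in[0,1]^K,\ \sum_k z_k\le J}\ \ \max_{|B|=N}\ \sum_{k\in B}\mu_k(1-z_k).$$
Taking $z$ to be the expected jamming frequencies shows that $\mathbb E\,\mathrm{OPT}\ge TV$ for all jammers. Conversely, jammers that draw independent sets $S_t$ with the minimizing marginals hold every scheme, even a centralized one, to $\mathbb EW\le TV$.

Throughout, $K$ and $\eta>0$ are fixed and $T$ is large. Implicit constants may depend on $K$, $\eta$ and the PU statistics. We put $\kappa=\lceil T^c\rceil$, where $c>0$ is small enough that every factor $\kappa^{O(1)}$ below is $o(T^\eta)$. *Negligible* means $T^{-\omega(1)}$.

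We use Freedman's inequality [18]. A martingale with increments bounded by $b$ and total conditional variance at most $v$ ever reaches absolute value $u$ with probability at most $2\exp(-u^2/(2v+2bu/3))$.

## 3 Subroutines

Both algorithms first agree on a set of *names*. It contains the set $H^*$ of the SUs' names and at most $J$ fake names. A set of names is *honest* if it is contained in $H^*$. The algorithms *convict* sets that are shown not to be honest. A set of between $1$ and $K$ names is *live* if it contains no convicted set. A name is *active* if its singleton is live. Ties are always broken by a fixed rule.

### 3.1 Allocating channels to suspects

A *hypothesis* is a pair $h=(H,B)$, where $H$ is a live set and $B\subseteq[K]$ has $|B|=|H|$. Its *target* $\xi\in[0,1]^K$ is $\mathbf 1_B$ in CIJ and $\frac{|H|}{2|H|-1}\mathbf 1_B$ in CAJ. Given numbers $A_{ik}$ and $E_k$, its *surplus* is
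$$g_h=\sum_k\Big[(1-\xi_k)\sum_{i\in H}A_{ik}-\xi_kE_k\Big].\tag{1}$$
Here $A_{ik}$ will measure the successes of name $i$ on channel $k$, and $E_k$ the opportunities left unused there. For $H=H^*$, the surplus is then the throughput minus the target.

For a distribution $p$ on hypotheses, put
$$y_k=\mathbb E_p\,\xi_k,\qquad m_{ik}=\mathbb E_p[\mathbf 1\{i\in H\}(1-\xi_k)].$$
Let $m_{\Gamma k}$ be the average of $m_{ik}$ over $i\in\Gamma$. Then
$$\mathbb E_p\,g_h=\sum_k\Big[\sum_i m_{ik}A_{ik}-y_kE_k\Big].\tag{2}$$

Channels are given to *owners*. In CIJ let $G$ be a largest live set, and in CAJ let $G=\emptyset$. The owners are $G$, if it is nonempty, and the singletons of the active names outside $G$.

**Lemma 1.** *For every $p$, the channels with $y_k>0$ can be partitioned into sets $C_\Gamma$, one for each owner $\Gamma$, such that the loads*
$$x_k=\frac{y_k}{y_k+m_{\Gamma k}}\qquad(k\in C_\Gamma)$$
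*satisfy $\sum_{k\in C_\Gamma}x_k\le|\Gamma|$.*

**Proof:** Process the active names $i\notin G$ one at a time. Name $i$ scans the unassigned channels in decreasing order of $y_k+m_{ik}$. It takes each channel that keeps its total load at most $1$. Let $C$ be the set left over at the end, and write $y(\cdot)$ for sums of the $y_k$.

Fix $k\in C$. When $i$ rejected $k$, every channel it held had denominator at least $y_k+m_{ik}$. Hence $y(C_{\{i\}})+y_k>y_k+m_{ik}$, that is, $y(C_{\{i\}})>m_{ik}$. Summing over $i\notin G$ gives
$$y(C)\le\mathbb E_p\Big[\sum_l\xi_l-|H\setminus G|\,(1-\xi_k)\Big],\tag{3}$$
with strict inequality when $G=\emptyset$.

In CIJ we have $\sum_l\xi_l=|H|\le|G|$. The right side of (3) is therefore
$$\mathbb E_p\big[|H|\xi_k+|H\cap G|(1-\xi_k)\big]\le|G|\,(y_k+m_{Gk}).$$
Give $C$ to $G$. Each $k\in C$ then has $x_k\le|G|\,y_k/y(C)$, and these bounds sum to $|G|$.

In CAJ write $n=|H|$ and $\alpha=n/(2n-1)$. Subtract $y_k\le y(C)$ from both sides of the strict form of (3) to get
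$$0<\mathbb E_p[n\alpha-n+(n-1)\xi_k]\le\mathbb E_p[(2n-1)\alpha-n]=0.$$
This is impossible, so $C$ is empty. ∎

The loads are chosen so that
$$m_{\Gamma k}\,x_k=y_k(1-x_k).\tag{4}$$
Channels with $y_k=0$ have no owner and load $0$.

An owner $\Gamma$ *hops* by systematic sampling [19]. Lay half-open intervals of lengths $x_k$, $k\in C_\Gamma$, end to end in $[0,|\Gamma|)$. In each slot draw a uniform *phase* $u$ from this range. The $l$-th member of $\Gamma$ *intends* the channel whose interval contains $u+l \bmod |\Gamma|$, and is idle if there is none. Since $x_k\le1$, members with the same phase never intend the same channel. Each member intends $k$ with probability $x_k/|\Gamma|$.

### 3.2 Weighting the hypotheses

Each hypothesis starts with weight $1$. In each block, $p$ is proportional to the weights of the hypotheses that are still live. After the block, each weight is multiplied by $1-\beta g_h$.

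**Lemma 2.** *If $\beta|g_h|\le1/2$ throughout, then every hypothesis that stays live satisfies*
$$\sum g_h\ \ge\ \sum\mathbb E_p\,g-O(1/\beta)-\beta\sum g_h^2,$$
*where the sums run over the blocks.*

**Proof:** There are $O(1)$ hypotheses. In each block their total weight is multiplied by at most $\exp(-\beta\,\mathbb E_pg)$, and discarding hypotheses only lowers it. The weight of $h$ is multiplied by at least $\exp(-\beta g_h-\beta^2g_h^2)$. Compare the two at the end. ∎

### 3.3 Probing

Suppose each SU $i$ intends a channel or is idle. *Probing at rate $\rho$* means that, independently in each slot with probability $\rho$, it tries a uniformly random channel instead. It thus tries $k$ with probability $\pi_{ik}=(1-\rho)\mathbf 1\{i\text{ intends }k\}+\rho/K$. Define
$$e_k(t)=F_k(t)\prod_{i}(1-\pi_{ik}),\qquad E_k(t)=F_k(t)\mathbf 1\{\text{no SU intends }k\},$$
$$Y_{ik}(t)=\frac K\rho\,(1-\pi_{ik})\,\mathbf 1\{i\text{ probes }k\text{ and succeeds}\}.$$

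**Lemma 3.** *We have $|e_k(t)-E_k(t)|\le K\rho$. Given the past, $F(t)$ and the intentions, $Y_{ik}(t)\in[0,K/\rho]$ has mean $e_k(t)$ and variance at most $K/\rho$. For $\delta\le1$, the averages of $Y_{ik}$ and $e_k$ over $n$ slots differ by more than $\delta$ with probability at most $2\exp(-\delta^2\rho n/(3K))$.*

**Proof:** Each $\pi_{ik}$ is within $\rho$ of its indicator, which gives the first claim. SU $i$ probes $k$ successfully with probability $(\rho/K)F_k(t)\prod_{j\ne i}(1-\pi_{jk})$, which gives the mean. The variance is at most the range times the mean. The last claim is Freedman's inequality. ∎

### 3.4 Anonymous announcements

Jammers can imitate a transmission but cannot erase one. The subroutine *Announce* turns this into a noisy public list.

**Lemma 4.** *Suppose each SU holds a string of length $\ell\le\kappa^{O(1)}$, and let $R\le T$ be a positive integer. There is a procedure of $R^2\kappa^{O(1)}$ slots after which, except with negligible probability, there are functions $\gamma$ and $\gamma_i$ on $\{0,1\}^\ell$ such that:*

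1. *$\gamma\le1/\kappa$ on the SUs' strings, and at most $J$ other strings have $\gamma\le(K+4)/\kappa$;*
2. *$|\gamma_i-\gamma|\le1/(3\kappa R)$ for every SU $i$;*
3. *SU $i$ can list, in polynomial time, the strings with $\gamma_i\le(K+3)/\kappa$, together with their values.*

**Proof:** Run one *frame* for each pair $(Z,\varphi)$, where $Z\subseteq[\ell]$ has at most $2K$ elements and $\varphi$ maps $\{0,1\}^Z$ to $[K]\cup\{\text{idle}\}$. There are $\kappa^{O(1)}$ frames, and each lasts $\kappa^4R^2$ slots. An SU with string $s$ intends $\varphi(s|_Z)$ throughout the frame and probes at rate $1/\kappa$.

Let $s$ be a string of length $\ell'\le\ell$. Define $\gamma(s)$ as the largest frame average of $e_k$, taken over frames with $Z\subseteq[\ell']$ and $k=\varphi(s|_Z)\ne\text{idle}$. Define $\gamma_i(s)$ in the same way from $Y_{ik}$. Lemma 3 gives item 2. Every prefix of an SU's string has $\gamma\le1/\kappa$, since that SU tries the relevant channel with probability at least $1-1/\kappa$.

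In every slot one of the channels $1,\dots,J+1$ is unjammed. So, except with negligible probability, every frame has $\sum_{k\le J+1}F_k(t)\ge\theta/2$ on average.

Take any $J+1$ strings of length $\ell'$ that are not prefixes of SU strings. Together with those prefixes they form at most $2K$ strings, which can be told apart by at most $2K$ coordinates. Hence some frame makes all SUs idle and maps the $J+1$ strings to the channels $1,\dots,J+1$. In that frame $e_k\ge F_k/2$. One of the strings therefore has $\gamma\ge\theta/(4K)>(K+4)/\kappa$. This proves item 1 for every length $\ell'$.

Finally, $\gamma_i$ cannot decrease when a string is extended. SU $i$ builds its list one bit at a time and keeps fewer than $2K$ prefixes at each length. ∎

## 4 Efficient Jammers

We assume one-way functions secure against polynomial-size circuits. They imply pseudorandom generators of any polynomial stretch [20]. They also imply signatures that are existentially unforgeable under adaptive chosen-message attack [21]. We use both with security parameter $\kappa$.

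### 4.1 SU Algorithm: CIJ

CIJ has three phases. It calls Announce with $R=1$. After a call, write $\mathcal L_i(l)=\{s:\gamma_i(s)\le(l+2)/\kappa\}$ for $0\le l\le K$. By Lemma 4, the SUs' strings lie in every $\mathcal L_i(0)$, and $\mathcal L_i(l)\subseteq\mathcal L_j(l+1)$ for all SUs $i,j$.

**Phase 1: Names.** Each SU generates a signature key pair and announces the verification key, which is its name. Let $\mathcal N_i(l)$ denote the lists from this call.

The SUs can now *broadcast*. In broadcast number $a$, an *$l$-certificate* for a name $v$ and a message $w$, as judged by SU $i$, consists of signatures on $(a,v,w)$ under $l$ distinct names from $\mathcal N_i(l)$, including $v$. Each SU accepts its own name and message in round $0$. In each round $l=1,\dots,K$ it does the following.

1. It adds its signature to the certificates of the pairs it accepted in round $l-1$. It announces them as one string, padded to a fixed length.
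2. It accepts each new pair $(v,w)$ for which it finds an $l$-certificate in $\mathcal L_i(0)$, up to a total of two messages for each $v$.

It outputs $w$ for $v$ if $w$ is the only message it accepted for $v$. The set of names consists of those that have an output in a first, dummy broadcast.

**Phase 2: Seeds.** Every nonempty set $\Gamma$ of at most $K$ names now creates a seed. Its least name is the leader.

The leader first builds a fresh pad with each other member, using $\kappa^2$ trials while all other SUs stay silent. A trial has two slots. Each of the two parties independently picks a uniform pair $(k_1,k_2)\in[K]^2$ and a uniform $s\in\{1,2\}$, and tries channel $k_s$ in slot $s$ only. Afterwards both broadcast their pairs and whether they succeeded. A trial is kept if the pairs are equal and both succeeded. The parties must then have chosen different slots, so both know the leader's $s$. This is one bit of the pad.

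The leader draws a uniform polynomial $P$ of degree at most $K$ over $\mathbb F_{2^\kappa}$ and broadcasts it under each pad. Each member then broadcasts a fresh random nonzero point and the value of its own copy of $P$ there. A member objects, by broadcast, if any of these values disagrees with its copy. An objection, a short pad or a malformed message from a member convicts $\Gamma$.

The seed is $P(0)$. The generator expands it into a *stream* of $T$ phases, each of $\lceil\log_2(KT)\rceil$ bits.

**Phase 3: Blocks.** Set
$$\rho=1/\lceil T^{1/3}\rceil,\qquad L=\kappa/\rho,\qquad \tau=\kappa T^{2/3},\qquad \beta=1/\lceil\sqrt{LT}\rceil.$$
Repeat the following block until the horizon ends.

1. *Allocate.* Compute $p$, $G$ and the allocation of Lemma 1.
2. *Transmit.* For $L$ slots, each owner hops using its stream. All SUs probe at rate $\rho$.
3. *Report.* Each active name $i$ broadcasts two numbers for every channel $k$: its count $\hat A_{ik}$ of non-probing successes, and the block sum $\hat E_{ik}$ of $Y_{ik}$. Reports are clipped to $[0,L]$ and $[0,2KL]$ respectively, and missing reports count as $0$. We set $\hat A_{ik}=0$ unless $i$ belongs to the owner of $k$.
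4. *Prune.* Each active name $i$ has a vector $Q_i$ of running totals. For each channel $k$, one coordinate accumulates $\hat E_{ik}$. For each set $\Gamma$, one coordinate accumulates $\sum_{k\in C_\Gamma}y_k\hat E_{ik}$ over the blocks in which $\Gamma$ is an owner. Link two active names if their vectors differ by at most $2\tau$ in the maximum norm. Each SU convicts the singletons outside its own connected component. Let $\hat E_k$ be the report of the least name that remains active.
5. *Score.* Add to the running score of each owner $\Gamma$ the amount
$$\sum_{k\in C_\Gamma}\Big[\sum_{i\in\Gamma}m_{ik}\hat A_{ik}-y_k\hat E_k\Big].$$
Convict $\Gamma$ if its score is below $-\kappa\tau$.
6. *Update.* Compute the surpluses (1) from $\hat A$ and $\hat E$, and update the weights.

### 4.2 Analysis of CIJ

**Lemma 5.** *Against efficient jammers, except with negligible probability, all SUs have the same output in every broadcast, and that output contains every SU's message. A broadcast of $\kappa^{O(1)}$ bits takes $\kappa^{O(1)}$ slots.*

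**Proof:** Exclude failures of Lemma 4, forgeries, and coincidences between SU keys. A coincidence would itself yield a forgery. An SU signs only one message for its own name in each broadcast, and every SU accepts it in round $1$.

Suppose SU $i$ accepts $(v,w)$. We claim that every SU $j$ accepts either $(v,w)$ or two messages for $v$. If $i$ accepted in a round $l<K$, it relays $l+1$ signatures under names in $\mathcal N_j(l+1)$, so the claim holds. If it accepted in round $K$, its certificate has $K>J$ distinct names, so one of them belongs to an SU. That SU accepted in an earlier round, and the first case applies.

By the claim, if one SU accepts exactly one message for $v$, then all SUs accept exactly that message. For the running time, note that each announcement contains at most $4K$ certificates. ∎

Define the *ideal execution* by replacing the streams of honest sets with independent uniform strings.

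**Lemma 6.** *Against efficient identity-blind jammers, except with negligible probability, Phase 2 convicts no honest set, and the SUs in any unconvicted set hold the same seed. Every efficiently testable event has the same probability in the real and ideal executions, up to a negligible difference.*

**Proof:** Consider a trial between two SUs. With probability $1/4$, the leader picks slot $1$ and the member picks slot $2$. Each of the two channels they try is uniform and unknown to the jammers in advance, so it is available with conditional probability at least $\theta/K$. The two unused coordinates make the pairs equal with probability $K^{-2}$. The trial is thus kept with conditional probability at least $\theta^2/(4K^4)$. Except with negligible probability, the pad has the required $(K+1)\kappa$ bits, and no honest set is convicted.

If two SUs in a set hold different polynomials, these agree at a fresh point with probability at most $K/(2^\kappa-1)$. Otherwise one of the SUs objects.

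For secrecy, fix an honest set $\Gamma$ and an execution in which Phase 2 works correctly. Given $d\in\mathbb F_{2^\kappa}$, choose by a fixed rule a polynomial $\Delta$ of degree at most $K$ that has $\Delta(0)=d$ and vanishes at the points broadcast by $\Gamma$. Replace $P$ by $P+\Delta$, and flip pad bits so that the ciphertexts are unchanged. A pad bit is flipped by exchanging the two SUs' slot choices in its trial.

This operation changes no channel count and no broadcast message. It is a probability-preserving bijection that adds $d$ to the seed. Hence, up to negligible statistical distance, the seeds of honest sets are uniform and independent of each other and of everything else used after Phase 2.

With the PU states fixed as advice, the whole execution runs in time polynomial in $T$, and hence in $\kappa$. Security of the generator lets us replace the $O(1)$ honest streams one at a time. ∎

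The ideal execution is also efficient, so Lemma 5 holds in it. For a slot of Step 2 and an SU $i$, put $A_{ik}(t)=F_k(t)\mathbf 1\{i\text{ intends }k\}$. Different owners have disjoint channels, and SUs within one owner share a phase. So no two SUs intend the same channel, even when $G$ contains fake names. Therefore
$$F_k(t)=E_k(t)+\sum_{i\in H^*}A_{ik}(t).\tag{5}$$

**Lemma 7.** *In the ideal execution, except with negligible probability, no honest set is ever convicted. Moreover, for each channel $k$ and SU $i$, the totals of $\hat E_k$ and $\hat A_{ik}$ over all blocks are within $O(\tau)$ of the totals of $E_k(t)$ and $A_{ik}(t)$.*

**Proof:** Stop the execution if a broadcast fails or an honest set is convicted. Until then, all SUs have the same public state. Let $Q^*$ be defined like $Q_i$, with the block sums of $E_k(t)$ in place of the reports. Except with negligible probability, the following hold at the end of every block.

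(i) Each SU has probed at most $2\rho L=2\kappa$ times in the block. This is a Chernoff bound. Hence no SU's report is clipped. Also, $\hat A_{ik}$ and the block sum of $A_{ik}(t)$ differ by at most $2K\kappa$, which adds up to $O(\rho T)=O(\tau)$ over all blocks.

(ii) $\|Q_i-Q^*\|_\infty\le\tau$ for each SU $i$. By Lemma 3, each coordinate of the difference has bias $O(\rho T)$. Its martingale part has increments $O(1/\rho)$ and total variance $O(T/\rho)=O(T^{4/3})$. Freedman's inequality applies.

(iii) For each honest $\Gamma$, the sum of
$$\sum_{k\in C_\Gamma}\Big[\sum_{i\in\Gamma}m_{ik}A_{ik}(t)-y_kE_k(t)\Big]$$
over the slots in which $\Gamma$ is an owner is at least $-\tau$. To see this, condition on the past and on $F(t)$. The phase of $\Gamma$ is fresh, so the bracket has mean $F_k(t)\,[m_{\Gamma k}x_k-y_k(1-x_k)]$, up to $O(1/T)$ from rounding. This mean is zero by (4), and the increments are bounded.

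By (ii), all SUs lie in one component in Step 4. They therefore convict the same names, none of which is an SU. There are fewer than $2K$ names, so every name that remains active has $\|Q_i-Q^*\|_\infty\le5K\tau$.

The name that supplies $\hat E_k$ changes fewer than $2K$ times. During a run of blocks with one supplier, the totals built from $\hat E_k$ increase exactly as that supplier's $Q_i$ does. The supplier survived pruning both just before the run and at its end, so the run contributes an error of at most $10K\tau$. Hence the totals built from $\hat E_k$ are always within $20K^2\tau$ of $Q^*$.

Together with (i) and (iii), this keeps every honest score above $-O(\tau)$, and so above $-\kappa\tau$. Thus Step 5 convicts no honest set either. ∎

The following theorem is our main result.

**Theorem 1.** *Assume that one-way functions exist, and fix $K$ and $\eta>0$. For every $N\le K$, every $J<K$, and all efficient identity-blind jammers, CIJ satisfies*
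$$W\ \ge\ \mathrm{OPT}-T^{2/3+\eta}$$
*except with negligible probability. If semantically secure public-key encryption exists, a variant of CIJ has the same guarantee against efficient identity-aware jammers.*

Probing, learning the weights and broadcasting each contribute $T^{2/3}\kappa^{O(1)}$ to the regret.

**Proof:** The inequality is efficiently testable. By Lemma 6 we may work in the ideal execution, on the event of Lemma 7.

By (2), $\mathbb E_pg$ in each block equals the sum of the owners' score increments. A set is never an owner after its conviction, so every final score is at least $-\kappa\tau-O(L)$. There are $O(1)$ sets, and hence $\sum\mathbb E_pg\ge-O(\kappa\tau)$. This holds however the fake names behave or report.

Let $B$ attain $\mathrm{OPT}$, and let $h=(H^*,B)$. This hypothesis stays live. There are at most $T/L$ blocks, and all surpluses are $O(L)$ in absolute value. Lemma 2 gives
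$$\sum g_h\ge-O(\kappa\tau+\sqrt{LT})=-O(\kappa\tau).$$
By (1), Lemma 7 and (5),
$$W\ \ge\ \sum_{\text{blocks}}\sum_k\sum_{i\in H^*}\hat A_{ik}
=\sum g_h+\sum_{\text{blocks}}\sum_{k\in B}\Big(\hat E_k+\sum_{i\in H^*}\hat A_{ik}\Big)
\ \ge\ \sum_t\sum_{k\in B}F_k(t)-O(\kappa\tau),$$
where $t$ runs over the transmission slots of completed blocks. The other slots number at most $(T/L+1)\kappa^{O(1)}+L=T^{2/3}\kappa^{O(1)}$. This proves the first claim.

Identity-blindness was used only for the pads. In the variant, each member of $\Gamma$ broadcasts a fresh public key, and the leader broadcasts encryptions of $P$. For an honest $\Gamma$, these keys decrypt only the leader's ciphertexts. By semantic security we may replace those ciphertexts by encryptions of zero and hand $P$ to the members directly. The shift by $\Delta$ then proves Lemma 6 as before, and the rest is unchanged. ∎

**Corollary 1.** *Under the assumptions of Theorem 1 and with i.i.d. traffic, the asymptotic max-min throughput per slot of anonymous SUs against efficient jammers is exactly $V$.*

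This follows from the two bounds on $V$ in Section 2. A central controller that knows $N$, $J$ and $\mu$ can guarantee no more.

**Discussion:** Arrivals and departures can be handled by restarting CIJ every $D=T^{\Omega(1)}$ slots, as [1] suggests for its own algorithms. Newcomers stay silent until the next restart. Theorem 1 applies to each epoch in which the population is constant. With $S$ changes, the regret against the sum of the epoch optima is $O(TD^{-1/3+\eta}+SD)$.

## 5 Unrestricted Jammers

In this section the PU traffic is i.i.d. We first show that anonymity now has a price, and then we bound that price.

### 5.1 Jammer Algorithm

Let $K=2N$ and $J=5j<N$ with $j\ge1$, and let all channels have vacancy probability $\mu$. The jammers use $j$ radios to run copies of the SU program, giving each copy the feedback a real SU would get. This makes $M=N+j$ users.

The *history* records all PU states, the transmissions of each of the $M$ users, and the channels attacked by the other $4j$ radios. Given the history, the jammers compute for each channel $k$ the probability $s_k$ that exactly one user is about to transmit on $k$ if it is vacant. The other $4j$ radios attack the channels with the largest $s_k$.

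### 5.2 Analysis of the Attack

**Lemma 8.** *If $N+j$ users choose among $2N$ channels, or stay silent, independently, then the $2N-4j$ smallest values $s_k$ sum to at most $N-2j$.*

**Proof:** Let $\lambda$ be the $4j$-th largest $s_k$. The sum in question equals $\sum_k\min(s_k,\lambda)-4j\lambda$. If $\lambda\le1/2$, it has $2N-4j$ terms of size at most $1/2$. If $\lambda\ge3/4$, it is at most $M-3j=N-2j$.

Otherwise let $a=1-\lambda\in(1/4,1/2)$ and $b=1/(2a)-1\in(0,1)$. Put $d=(1-b)a=2a-1/2$ and
$$\psi(x)=bx+(1-b)\min\{(x-a)_+,\,1-2a\}.$$
Let $q_{ik}$ be the probability that user $i$ chooses $k$. We claim that
$$\min(s_k,\lambda)\le d+\sum_i\psi(q_{ik}).\tag{6}$$

Since $d+\psi(1-a)=\lambda$, the claim holds if some $q_{ik}\ge1-a$. It remains to show $s_k\le d+\sum_i\psi(q_{ik})$ when all $q_{ik}\le1-a$. Both sides are affine in each $q_{ik}$ on $[0,a]$ and on $[a,1-a]$. So it suffices to check $q_{ik}\in\{0,a,1-a\}$.

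- If some value is $1-a$, then $s_k\le1-a=d+\psi(1-a)$.
- If all values are $0$, then $s_k=0\le d$.
- If one value is $a$ and the rest are $0$, then $s_k=a=d+ba$.
- If $n\ge2$ values are $a$ and the rest are $0$, then $s_k\le(1-1/n)^{n-1}\le1/2=d+2ba$.

For each user, $\sum_k\psi(q_{ik})\le b+(1-b)(1-2a)=1-2d$. Indeed, if two or more of its probabilities exceed $a$, their excesses sum to at most $1-2a$. Summing (6) over the channels gives
$$\sum_k\min(s_k,\lambda)\le2Nd+(N+j)(1-2d)=N+j(2-4a).$$
Subtracting $4j\lambda=4j(1-a)$ leaves $N-2j$. ∎

**Theorem 2.** *In the network of Section 5.1, SUs with distinct ranks $1,\dots,N$ can guarantee $V=\mu(N-J/2)$ per slot. For every program of anonymous SUs, even one that depends on $N$, $J$ and $\mu$, the attack above gives*
$$\frac{\mathbb EW}{T}\ \le\ \mu\,\frac{N(N-2j)}{N+j}\ =\ V-\frac{\mu j(N-J)}{2(N+j)}.$$

For $J\ll N$, impersonation raises the throughput lost to jamming from $\mu J/2$ to at least about $3\mu J/5$.

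**Proof:** A ranked SU $i$ chooses channel $2i-1$ or $2i$ with a fresh fair coin. Each jammed channel then costs $\mu/2$, so the SUs get at least $\mu(N-J/2)$. Uniform jamming shows that this equals $V$.

Now consider the attack. A given history fixes the feedback that each user receives. The coin sequences that produce the history therefore form a product set, and the users' next choices are conditionally independent. By Lemma 8, the $M$ users together expect at most $\mu(N-2j)$ successes in each slot. They run the same program, and the attack treats them symmetrically. The $N$ real SUs thus receive a fraction $N/M$ of the expected total. ∎

If collisions with SUs and with jammers are flagged separately, as in the distinguishable model of [2], musical chairs [22] supplies ranks whatever the jammers do. The loss in Theorem 2 is therefore caused by non-distinguishable collisions.

### 5.3 SU Algorithm: CAJ

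CAJ uses no signatures and no secrets. It takes a public coin from the PU traffic instead. Set $r=T^{-1/9}$, and let $R$ be the least power of two that is at least $r^{-3}$.

To *post* strings, the SUs run Announce with this $R$. They then all sense channel $1$ silently for $2\kappa$ slots. Von Neumann's rule turns unequal pairs of observations into fair bits, from which they form a uniform $U\in\{0,1/R,\dots,1-1/R\}$. SU $i$ outputs the strings with $\gamma_i\le(2+U)/\kappa$.

Each SU first posts a random $\kappa$-bit name. Then, with $L=\lceil r^{-7}\rceil$, $\rho=r^2$ and $\beta=r$, the SUs repeat the following block.

1. Apply Lemma 1 with $G=\emptyset$, and put $x'_k=(1-r)x_k$.
2. For $L$ slots, each SU hops with loads $x'$ and private phases, and probes at rate $\rho$.
3. Each SU posts its vector of block averages of $Y_{ik}$, clipped to $[0,1]$ and rounded to a grid of spacing $r^2$. Link posted vectors in $[0,1]^K$ that differ by at most $4r^2$ in the maximum norm. Each SU lets $\hat E$ be the least vector in its own component.
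4. Put $\hat f_k=\hat E_k/(1-x'_k)$. If some $\hat f_k>2$, convict the owner of $k$ and skip Step 5.
5. Put $\hat A_{ik}=x'_k\hat f_k$ if $i$ owns $k$, and $\hat A_{ik}=0$ otherwise. Update the weights using (1) with $\hat A$ and $\hat E$.

### 5.4 Analysis of CAJ

**Lemma 9.** *A post takes $r^{-6}\kappa^{O(1)}$ slots. Except with probability $O(r^3)$, all SUs output the same set, which contains all their strings and at most $J$ others.*

**Proof:** Lemma 4 holds, and there are enough fair bits, except with negligible probability. Two SUs can disagree about $s$ only if $\gamma(s)$ is within $1/(3\kappa R)$ of $(2+U)/\kappa$. Fewer than $2K$ strings have $\gamma$ this small. Each of them is affected by at most one of the $R$ values of $U$, which is drawn after $\gamma$ is fixed. ∎

**Theorem 3.** *For i.i.d. traffic, every $N\le K$, every $J<K$ and all unrestricted jammers, CAJ satisfies*
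$$\mathbb EW\ \ge\ \frac N{2N-1}\,\mathbb E\,\mathrm{OPT}-O(T^{8/9+\eta}).$$

In particular, anonymous SUs can guarantee more than half of $V$, and hence more than half of what ranked SUs can guarantee.

**Proof:** There are at most $r^{-2}$ blocks, so all posts succeed except with probability $O(r)$. This failure costs $O(rT)$ in expectation. The SUs' names are distinct except with negligible probability.

Within a block, let $f_k$, $\bar E_k$ and $\bar A_{ik}$ be the averages of $F_k(t)$, $E_k(t)$ and $A_{ik}(t)$. Equation (5) still holds. Lemma 3 and Freedman's inequality give the following facts, except with negligible probability.

- Each SU's posted vector is within $2r^2$ of the average of $e(t)$. So all SUs choose the same $\hat E$, and $\hat E_k=\bar E_k+O(r^2)$.
- If SU $i$ owns $k$, then $\bar A_{ik}=x'_kf_k+O(r^2)$, and so $\bar E_k=(1-x'_k)f_k+O(r^2)$.
- The SUs have at least $L\big(\sum_{k,\,i\in H^*}\bar A_{ik}-O(r^2)\big)$ successes in the block.

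Since $1-x'_k\ge r$, a channel owned by an SU has $\hat f_k=f_k+O(r)<2$ and $\hat A_{ik}=\bar A_{ik}+O(r)$. A channel with no owner has $\hat f_k\le1$. Thus no SU is convicted, and at most $J$ blocks skip the update.

In every other block $|g_h|\le2K$. By (2) and (4),
$$\mathbb E_pg=-r\sum_ky_k\hat f_k\ge-2Kr.$$
Lemma 2 now gives $\sum g_h\ge-O(1/r)$ for each $h=(H^*,B)$. For this $h$, equation (5) shows that
$$g_h=\sum_k\sum_{i\in H^*}\bar A_{ik}-\frac N{2N-1}\sum_{k\in B}f_k+O(r).$$
Multiply by $L$ and sum over the updated blocks. The errors total $O(L/r+rT)=O(T^{8/9})$. Posts, skipped blocks and the final incomplete block occupy at most $r^{-8}\kappa^{O(1)}$ slots. Taking $B$ to attain $\mathrm{OPT}$ completes the proof. ∎

## 6 Conclusions and Future Directions

Anonymous SUs cannot count the jammers, and they cannot keep the jammers out of their protocol. Against efficient jammers neither limitation affects their long-run throughput. Against unrestricted jammers anonymity has a real cost, which is less than a factor of two.

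These results concern fundamental limits. The constants grow at least exponentially with $K$, and the algorithms are not practical as stated. We have not shown that the exponents $2/3$ and $8/9$ are optimal, and Theorems 2 and 3 leave the exact price of anonymity open. It is also open whether Theorem 1 can be achieved with polynomial dependence on $K$.
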